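# Who Gets the Top-K Slots? A Stable-Rank Law of Popularity Bias under Gaussian Tastes

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommenders often give popular items a larger share of their lists than those items have in the training data. Lin et al. attributed this to the leading singular component of the score matrix, but did not determine the size of the effect. We determine it in the large-catalog limit, for sparse binary data with Zipf popularity (exponent below one) and many weak Gaussian taste factors independent of popularity. The results hold for every global minimizer of matrix factorization with bias terms, BCE or softmax loss, and per-interaction weight decay in a stated range. Given a small spectral gap, the embedding dimension may be smaller than the number of factors.

With $m$ items and lists of length $K$, the whole exposure curve is determined by the stable rank of the row-centered logit matrix, with a phase transition at $2\log(m/K)$. Below this value, exposure is log-normal in popularity rank and concentrates on a polynomially small fraction of the catalog. Above it, exposure follows popularity raised to an explicit power $\gamma$. Rescaling the leading singular value after training, by an explicit factor, removes the amplification. In contrast, when $\gamma>1$, refitting the items under a spectral norm penalty with the users held fixed suppresses that singular value and replaces $\gamma$ by $\gamma^2$.

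## 1 Introduction

A recommender trained on long-tailed data tends to produce lists that are more concentrated than the data. Lin et al. [1] proposed a spectral explanation: popularity is stored in the leading singular component of the score matrix, and a small embedding dimension gives that component too much weight. In their experiments, the share of popular items moves together with $\sigma_1^2/\sum_k\sigma_k^2$. Their method, ReSN, accordingly penalizes $\sigma_1^2$.

The theory behind this explanation has two gaps. 1) Results on the leading singular component [1, 2, 3] concern the data matrix or an unconstrained optimum. They do not describe what a likelihood loss learns from sparse data when it has too few dimensions. 2) The known link to the lists is weak. Write

$$\nu=\sum_{k\ge2}\sigma_k^2\big/\sigma_1^2,$$

which is the stable rank minus one. Theorem 2 of [1] bounds the top-1 share of a single item from below. Because singular vectors have unit length, that bound never exceeds $1/(2n\nu)$ for $n$ users.

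We close both gaps in a Gaussian latent factor model (Hypothesis 1), following the data through training to the lists.

**1) What training keeps.** Every global minimizer keeps all of log-popularity, but only the $d$ strongest taste factors, each weakened by weight decay. This holds at every user–item pair. We write $I_d$ for the information, in nats, carried by the retained factors.

**2) What ranking does with it.** Let $\alpha$ be the Zipf exponent. If $\nu$ is below $2\log(m/K)$ by a constant factor, nearly all slots go to the

$$K e^{(1+o(1))\nu/2}=Ke^{(1+o(1))I_d/\alpha^2}$$

most popular items. If $\nu$ is above it by a constant factor, then

$$\text{exposure}\propto\text{popularity}^{\gamma},\qquad \gamma=\lim\sqrt{\log(m/K)/I_d}.$$

Popularity is therefore amplified when the embeddings carry less than the $\log(m/K)$ nats needed to narrow $m$ items down to $K$.

**3) When the spectrum misleads.** The law survives rescaling $\sigma_1$ after training. It can fail when items are refitted under a penalty on $\sigma_1$, because popularity then moves into the lengths of the embeddings.

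Our contributions, all under Hypothesis 1, are:

- An entrywise description of all global minimizers of a nonconvex, possibly under-parameterized likelihood on sparse binary data (Theorem 1).
- The limiting top-$K$ exposure curve on both sides of a sharp threshold (Theorem 2).
- A formula for the correct amount of post-hoc debiasing, and a proof that a spectral penalty with fixed users can backfire (Corollary 1 and Theorem 3).

## 2 Preliminaries

**Data.** There are $n$ users and $m$ items. Item $i$ has weight $w_i\propto i^{-\alpha}$, with $\sum_iw_i=1$. Users and items have independent hidden taste vectors $x_u,z_i\sim N(0,\mathrm{Id}_D)$.

For a $D\times D$ matrix $M$ with $\|M\|<1$, consider the Gaussian pair $(x,z)$ with standard marginals and $\mathbb E\,xz^\top=M$. Let $\kappa_M(x,z)$ be its density relative to an independent pair. Its mutual information is

$$J(M)=-\tfrac12\log\det(\mathrm{Id}-M^\top M).$$

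Fix $R=\mathrm{diag}(\rho_1,\dots,\rho_D)$ with $\rho_1\ge\dots\ge\rho_D>0$, and put $\rho_{D+1}=0$. Given the tastes, the interactions are independent:

$$Y_{ui}\sim\mathrm{Bernoulli}\big(\min\{1,\;Tw_i\,\kappa_R(x_u,z_i)\}\big).$$

This is a log-bilinear factor model. A user has about $T$ interactions, and $\rho_k$ is the correlation between the $k$-th tastes of an interacting user and item.

**Model and loss.** The model sees only $Y$. Its logits are $F_{ui}=a_u+b_i+f_u\cdot g_i$, with unconstrained biases and embeddings $f_u,g_i\in\mathbb R^d$, $d\le D$. It minimizes

$$\mathcal L=\frac1{nT}\sum_{u,i}\Big[\psi(F_{ui})-Y_{ui}F_{ui}+\frac\lambda2Y_{ui}\big(|f_u|^2+|g_i|^2\big)\Big].$$

We allow two choices of $\psi$. The choice $\psi(s)=\log(1+e^s)$ is binary cross-entropy (BCE). The choice $\psi(s)=e^s$ is the softmax loss once the $a_u$ are optimized out.

**Exposure.** Each user receives the $K$ items with the highest scores. Let $\eta(j)$ be the fraction of the $nK$ slots held by items $1,\dots,j$. Adding a constant to a row of $F$ changes no list, so we study the row-centered logits

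$$Z_{ui}=F_{ui}-\frac1m\sum_jF_{uj},\qquad Z=\sum_k\sigma_k\mathbf p_k\mathbf q_k^\top .$$

## 3 The Size of Popularity Bias Amplification

Put $s_k=\rho_k-\lambda$ for $k\le d$, and define

$$S=\mathrm{diag}(s_1,\dots,s_d,0,\dots,0),\qquad I_d=J(S)=-\tfrac12\sum_{k\le d}\log(1-s_k^2).$$

**Hypothesis 1.** *The constants $\alpha\in(0,1)$ and $\delta>0$ are fixed. As $m\to\infty$, we have $m\le n\le m^{O(1)}$ and:*

*(a) $D=m^{o(1)}$ and $\rho_1\log m\to0$.*

*(b) $T\ge m^\delta$ and $Tw_1B\le m^{-\delta}$, where $B=\exp\big(2\sqrt{J(R)\log(nm)}\big)$.*

*(c) $\lambda\ge3\rho_1^2$, $\ \rho_d-\max\{\lambda,\rho_{d+1}\}\ge m^{-o(1)}$, and $I_d\ge\delta\log m$.*

*(d) $\sqrt{\log(m/K)/I_d}\to\gamma\in(0,\infty)$.*

Condition (a) says that each factor is weak. Condition (b) makes all interaction probabilities small with high probability. The list length may be constant or polynomial in $m$. Under these conditions item $i$ has $(1+o(1))nTw_i$ interactions, so the first $j$ items hold a share $(j/m)^{1-\alpha}+o(1)$ of the data.

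### 3.1 What the Model Memorizes

**Theorem 1 (Trained logits).** *Assume Hypothesis 1. There is $c>0$ such that, with probability tending to one, $\mathcal L$ has a global minimizer and every global minimizer satisfies*

$$\max_{u,i}\big|F_{ui}-\log\big(Tw_i\,\kappa_S(x_u,z_i)\big)\big|\le m^{-c}.$$

*Moreover, $(\sigma_1\mathbf p_1\mathbf q_1^\top)_{ui}=\log w_i-\frac1m\sum_j\log w_j+o(1)$ uniformly in $u,i$, and*

$$\frac{\sigma_1^2}{nm}=\alpha^2+o(1),\qquad \sigma_2=o(\sigma_1),\qquad \frac1{nm}\sum_{k\ge2}\sigma_k^2=2I_d+o(1).$$

The proof is in Appendix A.1. Lowering $d$ or raising $\lambda$ leaves the popularity component intact and removes taste from the rest of the spectrum. The entrywise bound is needed because the lists involve only a fraction $K/m$ of all pairs, and a small average error could change all of them.

### 3.2 How the Lists Amplify It

To cover post-hoc debiasing as well, let $Z^{(t)}$ be $Z$ with $\sigma_1$ replaced by $t\sigma_1$. The trained model is the case $t=1$.

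**Theorem 2 (Stable-rank law).** *Assume Hypothesis 1 and fix $t>0$. Take any global minimizer, rank by $Z^{(t)}$, and let $\nu+1$ be the stable rank of $Z^{(t)}$. Then*

$$\sqrt{2\log(m/K)/\nu}\;\to\;\tau:=t\alpha\gamma$$

*in probability. The following hold in probability, uniformly in $1\le j\le m$.*

*(a) If $\tau>1$, then, with $\Phi$ the standard normal distribution function,*

$$\eta(j)=\Phi\!\left(\frac{\log(j/K)-\nu/2}{\sqrt\nu}\right)+o(1).$$

*(b) If $\tau<1$, then*

$$\eta(j)=(j/m)^{1-\tau}+o(1).$$

The proof is in Appendix A.2. Given $m$ and $K$, the curve depends on $\alpha$, $R$, $d$, $\lambda$ and $t$ only through $\nu$. The ratio $\sigma_1^2/\sum_k\sigma_k^2$ studied empirically in [1] equals $1/(1+\nu)$ when computed on the centered logits, so it determines the entire curve.

Take $t=1$. In phase (a), a fraction $(K/m)^{1-\tau^{-2}+o(1)}$ of the catalog receives almost every slot. These items hold only a share $(K/m)^{(1-\alpha)(1-\tau^{-2})+o(1)}$ of the data, so the amplification factor is a power of $m$. In phase (b), the Zipf exponent $\alpha$ of the data becomes $\alpha\gamma$ in the lists. In both phases the model is perfectly calibrated on popularity, since stationarity in $b_i$ gives $\sum_u\psi'(F_{ui})=\sum_uY_{ui}$.

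**Example.** Let $n=m$, $\alpha=0.2$, $T=m^{0.02}$, $K=20$ and $D=\lceil\log^4m\rceil$. Take $\rho_k\propto2-k/D$, scaled so that $J(R)=0.07\log m$, and $\lambda=3\rho_1^2$. Hypothesis 1 holds whenever $d/D$ has a positive limit. As $d$ decreases from $D$, the lists pass from phase (b) to phase (a) at $I_d=0.04\log m$.

## 4 Consequences for Spectral Debiasing

### 4.1 Rescaling versus Refitting

**Corollary 1 (The correct rescaling).** *Assume Hypothesis 1. Let $\nu+1$ be the stable rank of $Z$ at a global minimizer, and rank by $Z^{(\hat t)}$ with*

$$\hat t=\alpha\sqrt{\frac{\nu}{2\log(m/K)}}.$$

*Then $\eta(j)=(j/m)^{1-\alpha}+o(1)$ in probability, uniformly in $j$. The lists have the same popularity profile as the data.*

ReSN instead adds the squared spectral norm of the logits to the loss. We analyze that penalty when the item parameters are allowed to respond to it.

**Theorem 3 (Refitting squares the exponent).** *Assume Hypothesis 1 with $\gamma>1$, and fix $\beta>0$. Hold the user parameters of a global minimizer of $\mathcal L$ fixed, and minimize*

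$$\mathcal L+\beta\,\sigma_1(Z)^2/(nm)$$

*over the item parameters. Then, in probability,*

$$\frac{\sigma_1^2}{nm}\to0,\qquad \frac1{nm}\sum_{k\ge2}\sigma_k^2=(2+o(1))I_d,$$

*and for every fixed $x\in(0,1)$,*

$$\eta(\lfloor xm\rfloor)\to x^{\max\{1-\alpha\gamma^2,\,0\}}.$$

The proofs are in Appendices A.2 and A.3. Before refitting, the last limit was $x^{\max\{1-\alpha\gamma,0\}}$. Refitting never lowers it, and strictly raises it when $\alpha\gamma<1$.

The reason is that an item can preserve its predicted popularity by exchanging a high mean score for a high score variance. This barely changes the loss. But top-$K$ selection looks further into the Gaussian tail than the loss does, so it rewards the exchange.

In the example with $d=D$, the top 1% of items hold 2.5% of the data in the limit. They receive about 32% of the slots after training, 2.5% after rescaling, and 100% after refitting.

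### 4.2 Discussions

**Range of the model.** The results are asymptotic, and we report no experiments. Hypothesis 1 forces $d\gg\log^3m$. If $K=m^{o(1)}$, condition (b) also forces $\gamma>\sqrt8/(1-\alpha)$, so for $\alpha\ge0.27$ the unadjusted model is always in phase (a). We do not treat $\tau=1$.

**Previously seen items.** We rank all items, as in Theorem 2 of [1]. Removing seen items changes at most $2T$ slots per user, so the conclusions are unaffected when $K/T\to\infty$.

**Relation to the ReSN experiments.** Theorem 3 uses fixed users and centered logits. It does not contradict the gains reported for joint training in [1]. It shows that a small $\sigma_1$ is not by itself evidence of debiasing.

## 5 Related Work

**Analyses of popularity bias.** The spectral mechanism, the diagnostic ratio and the penalty are due to Lin et al. [1]. Lyubinin [2] extended their alignment bound to general interaction graphs. The closest later work is by Cheng [3], who showed that unconstrained population-optimal softmax logits contain a rank-one log-popularity term after row centering. Under Zipf's law its singular value has order $\alpha\sqrt{nm}$. Theorem 1 obtains that term for rank-constrained training on finite data and identifies the remainder, which is what exposure depends on.

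Other work shows that PCA can neglect unpopular items [4] and that low dimension limits the available rankings [5]. Aridor et al. [6] give a Bayesian model in which better signals weaken a default toward popular titles. To our knowledge, no earlier work derives the top-$K$ exposure curve of a trained factor model.

The link between frequency and embedding length is known for word vectors [7] and recommenders [8]. Theorem 3 shows that a debiasing penalty can create this link, and computes its effect. Adjusting a popularity term after training is also standard [9, 10]. Corollary 1 supplies the size of the adjustment.

**Latent factor estimation and tools.** Guarantees for logistic factor models, such as [11] and the rowwise bounds of [12], concern recovery of a true model that is exactly or approximately of the fitted rank. Here the discarded factors can carry most of the signal. Baptista et al. [13] solve rank-constrained contrastive problems for Gaussian data with linear encoders, whereas our embeddings are free parameters.

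The transition in Theorem 2 is related to freezing in the random energy model [14, 15]. Our proofs also use Mehler's formula [16], operator concentration [17, 18], a variant of the rounding in [19], and a discrete form of De Giorgi's level-set iteration.

## 6 Conclusion

For many weak Gaussian tastes, the spectral account of popularity bias can be made exact. Training sets the stable rank of the logits, and the stable rank sets exposure. This gives a formula for post-hoc debiasing, but the law can fail once the spectrum itself is penalized. Joint training under the penalty, gradient dynamics, other losses and non-Gaussian tastes remain open.

## References

[1] S. Lin, C. Gao, J. Chen, S. Zhou, B. Hu, Y. Feng, C. Chen, C. Wang. How do recommendation models amplify popularity bias? An analysis from the spectral perspective. WSDM 2025. arXiv:2404.12008.

[2] A. Lyubinin. Popularity bias alignment estimates. arXiv:2511.19999.

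[3] Y. Cheng. A rank-one popularity component in dot-product recommender scores: Population theory and prior-separation evidence. arXiv:2606.21275.

[4] D. Liu, J. Baek, T. Eliassi-Rad. When collaborative filtering is not collaborative: Unfairness of PCA for recommendations. arXiv:2310.09687.

[5] N. Ohsaka, R. Togashi. Curse of "low" dimensionality in recommender systems. SIGIR 2023.

[6] G. Aridor et al. Recommendation quality and the concentration of consumption: Experimental evidence from Netflix. arXiv:2608.21274.

[7] S. Arora, Y. Li, Y. Liang, T. Ma, A. Risteski. A latent variable model approach to PMI-based word embeddings. TACL, 2016.

[8] D. Loveland, M. Ju, T. Zhao, N. Shah, D. Koutra. On the role of weight decay in collaborative filtering: A popularity perspective. arXiv:2505.11318.

[9] A. K. Menon et al. Long-tail learning via logit adjustment. ICLR 2021.

[10] Y. Zhang et al. Causal intervention for leveraging popularity bias in recommendation. SIGIR 2021.

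[11] Z. Ma, Z. Ma, H. Yuan. Universal latent space model fitting for large networks with edge covariates. JMLR, 2020.

[12] C. Huang, Y. Gu. From good starts to optimal inference: Generalized latent factor models with missing data. arXiv:2609.11740.

[13] R. Baptista, A. M. Stuart, S. Tran. A mathematical perspective on contrastive learning. arXiv:2505.24134.

[14] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. Phys. Rev. B, 1981.

[15] J.-P. Bouchaud, M. Mézard. Universality classes for extreme-value statistics. J. Phys. A, 1997.

[16] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[17] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. Statist. Probab. Lett., 2017.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[19] J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS 2017.

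## Appendix A: Theoretical Analysis

**Conventions.** The symbol $L$ denotes a deterministic bound of size $m^{o(1)}$. The symbol $\epsilon$ denotes one of size $O(m^{-c})$ for some $c>0$. Both may change from line to line, so $L\epsilon$ and $\sqrt\epsilon$ are again $\epsilon$. The quantities $D$, $1/\lambda$ and the inverse gap in (c) are at most $L$. Also $B/n\le w_1B\le\epsilon$, $w_i\ge(1-\alpha)/m$, and $I_d\le J(R)=O(\log m)$. Statements about the sample hold with probability tending to one.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Users and items are both called vertices, with weights $\pi_u=1/n$ and $\pi_i=w_i$. Put $\|f\|_\pi^2=\sum_u\pi_u|f_u|^2$, and likewise for $g$.

For an $n\times m$ matrix $G$, let $G(v)$ be its row or column sum at the vertex $v$. Put $\langle G,f\cdot g\rangle=\sum_{u,i}G_{ui}f_u\cdot g_i$, and let $\|G\|_\pi$ be the norm of this bilinear form. For a kernel $k$, put $[k]_{ui}=\pi_u\pi_ik(x_u,z_i)$. Finally,

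$$P=Y/(nT),\qquad Q^0=[\kappa_S],\qquad A=S(\mathrm{Id}-S^2)^{-1}=\mathrm{diag}(A_k).$$

We use three standard facts.

**(F1) Mehler's formula [16].** As an operator on Gaussian $L^2$, $\kappa_M$ preserves Hermite degree. Its part of degree at most one has kernel $1+x^\top Mz$, and the rest has norm at most $\|M\|^2$. Also $\mathbb E_z\kappa_M(x,z)\kappa_M(x',z)=\kappa_{MM^\top}(x,x')$. For $p\ge1$ with $(p-1)\|M\|<1$, Gaussian integration gives

$$\mathbb E\kappa_M^p=\prod_s(1-s^2)^{-(p-1)/2}\big(1-(p-1)^2s^2\big)^{-1/2},$$

where $s$ runs over the singular values of $M$.

**(F2) Bernstein's inequality [17].** Let $X_j$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|X_j\|\le U$. Let $V=\sum\mathbb EX_j^2$ and $\|V\|\le\sigma^2$. For $t\ge\sigma+U/3$,

$$\Pr\Big(\big\|\textstyle\sum X_j\big\|>t\Big)\le14\,(1+\mathrm{tr}V/\sigma^2)\,e^{-t^2/(2\sigma^2+2Ut/3)}.$$

We apply this to independent scalars or positive semidefinite operators $X_j$ with $\|X_j\|\le\epsilon$, where $\sum\mathbb E(X_j^2)^{1/2}$ has norm at most $L$ and trace at most $m^{O(1)}$. Their sum is within $\epsilon$ of its mean, except with probability $e^{-m^c}$.

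**(F3) Gaussian quadratic forms.** Let $N\succeq0$ be diagonal with $\|N\|=O(\rho_1^2)$ and $\mathrm{tr}N=O(\log m)$. For independent standard $x,x'$, the Hanson–Wright inequality bounds both $|x^\top Nx-\mathrm{tr}N|$ and $|x^\top Nx'|$ by $O(\rho_1\log m)=o(1)$. The failure probability is $m^{-C}$ for any fixed $C$.

### A.1 Proof of Theorem 1

Define the reference parameters $\theta^0$ by

$$f^0_u=A^{1/2}x_u,\quad g^0_i=A^{1/2}z_i,\quad a_u^0=-\tfrac12x_u^\top ASx_u,\quad b_i^0=\log(Tw_i)+I_d-\tfrac12z_i^\top ASz_i,$$

keeping the first $d$ coordinates of the embeddings. Their logits are $F^0_{ui}=\log(Tw_i\kappa_S(x_u,z_i))$.

The proof has six parts. Parts 1 and 2 give a family of lower bounds on the loss. Parts 3 and 4 use them to show that a minimizer is close to $\theta^0$ on average. Part 5 makes this uniform, and Part 6 computes the spectrum.

**Part 1: properties of the sample.** Let $\mathcal M=\{M:\|M\|\le\rho_1,\ J(M)\le J(R)+1\}$. Decompose any embeddings by $\pi$-weighted least squares as

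$$f_u=U^\top x_u+f_u^\perp,\qquad g_i=V^\top z_i+g_i^\perp.$$

Call $G$ *$M$-regular* if, for all $f,g$,

$$\big|\langle G-[1+x^\top Mz],f\cdot g\rangle\big|\le\rho_1^2\|f^\perp\|_\pi\|g^\perp\|_\pi+\epsilon\|f\|_\pi\|g\|_\pi .$$

Write $\mathrm{Ent}(G)=\sum G_{ui}\log(G_{ui}/\pi_u\pi_i)$.

**Lemma 1.** *(a) All taste vectors have length at most $L$. Their weighted means and second moments are within $\epsilon$ of $0$ and $\mathrm{Id}$. At every sampled pair, $\kappa_R,\kappa_S\le B$.*

*(b) Let $(G,M)$ be $(P,R)$ or $(Q^0,S)$. Then $G$ is $M$-regular. For every $u$,*

$$\pi_u^{-1}\sum_iG_{ui}\,(1,z_i)=(1,Mx_u)+O(\epsilon),$$

*and symmetrically for every column. The restriction of $G$ to any set $\mathcal A$ of rows satisfies $\|G_{\mathcal A}\|_\pi^2\le\epsilon+L\pi(\mathcal A)$.*

*(c) Simultaneously for all $M\in\mathcal M$, there is an $M$-regular matrix $Q^M$ with the same row and column sums as $P$, such that $0<nTQ^M_{ui}\le\epsilon$ and $\mathrm{Ent}(Q^M)\le J(M)+\epsilon$.*

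*Proof. Truncation.* Let $p=\sqrt{\log(nm)/J(R)}$. This is bounded, and $p\ge4$ because $B\le m\le n$. For $M\in\mathcal M$, (F1) gives $\mathbb E\kappa_M^p\le Ce^{p(p-1)J(R)}\le\epsilon nm$. Since $B^p=(nm)^2$,

$$\mathbb E\big[\kappa_M^a\mathbf 1\{\kappa_M>B\}\big]\le\epsilon B^a/(nm)\qquad(0\le a\le2).\tag{1}$$

The ball $\Omega$ of radius $D+\log m$ has Gaussian measure $1-m^{-\omega(1)}$. Together with (1) and (F2), this proves (a).

On $\Omega^2$, put $\tilde\kappa=\min(\kappa_M,B)$ and $h=\tilde\kappa-1-x^\top Mz$. Set both to zero elsewhere. By (1) and Hölder's inequality, $h$ is within $\epsilon$ of $\kappa_M-1-x^\top Mz$ in $L^2$. By (F1), the operator $h$ therefore has norm at most $\rho_1^2+\epsilon$, and it and its adjoint send each coordinate function to a function of norm at most $\epsilon$. Similarly, $\mathbb E\tilde\kappa\ge1-\epsilon$ and $\mathbb E\tilde\kappa\log\tilde\kappa=J(M)+O(\epsilon)$.

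*A fixed $M$.* The integral of $\tilde\kappa$ in either variable is at most one, and $|\log\tilde\kappa|\le L$ on $\Omega^2$. Apply (F2) over one side of the sample conditionally on the other, and then over the other side. Except with probability $e^{-m^c}$:

- $[\tilde\kappa](v)\le(1+\epsilon)\pi_v$ for every $v$, and the total mass of $[\tilde\kappa]$ is at least $1-\epsilon$;
- $\mathrm{Ent}([\tilde\kappa])\le J(M)+\epsilon$;
- the form $[h]$ has norm at most $\epsilon$ when either argument is restricted to linear functions.

We also claim $\|[h]\|_\pi\le\rho_1^2+\epsilon$. First apply (F2) to the operators $\pi_u\,h(x_u,\cdot)\otimes h(x_u,\cdot)$, whose norms are at most $(2B+L)/n$. Their sum has norm at most $\rho_1^4+\epsilon$. Hence so does the Gram matrix $\big(n^{-1}\mathbb E_zh(x_u,z)h(x_{u'},z)\big)_{u,u'}$.

Now condition on the users and let $k_i=n^{-1/2}(h(x_u,z_i))_u$. The matrices

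$$\pi_i\,k_ik_i^\top\,\mathbf 1\{[\tilde\kappa](i)\le2\pi_i\}\tag{2}$$

are independent, with norms at most $w_1(4B+L)$. The mean of their sum is dominated by that Gram matrix. All the indicators equal one on the event above, so (F2) proves the claim. Thus $[\tilde\kappa]$ is $M$-regular when all tastes lie in $\Omega$.

*All $M$.* On $\Omega^2$, $\tilde\kappa$ is $BL$-Lipschitz in $M$. An $m^{-2}$-net of $\mathcal M$ has at most $e^{L}$ points. A union bound therefore gives these estimates for all $M\in\mathcal M$ at once.

*Proof of (b).* Fix $M\in\{R,S\}$. By (1), the sum over $u$ of $\mathbb E_z[(\kappa_M-\tilde\kappa)(x_u,z)(1+|z|)]$ has mean at most $\epsilon$. By Markov's inequality every term is at most $\epsilon$, and the same holds for items. So (F2) gives the row and column identities for $[\kappa_M]$. Applied conditionally on the tastes, it gives them for $P$.

The normalized entries $(P-[\kappa_R])_{ui}/\sqrt{\pi_u\pi_i}$ are conditionally independent, centered and $O(1/T)$. Their variances sum to $O(1/T)$ along each row and column. The matrix Bernstein inequality [18] gives $\|P-[\kappa_R]\|_\pi\le\epsilon$. Hence $P$ is $R$-regular.

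For the restriction bound, use (2) with $\tilde\kappa$ in place of $h$. The mean of the sum has nonnegative entries. They are at most $B/n$ on the diagonal and at most $\kappa_{M^2}(x_u,x_{u'})/n$ off it. Since $J(M^2)=O(\rho_1^2\log m)\to0$, every fixed moment of $\kappa_{M^2}$ is bounded. So $\kappa_{M^2}\le L$ at all pairs of distinct users. The mean thus has norm at most $L$, and its $\mathcal A\times\mathcal A$ block has norm at most $B/n+L\pi(\mathcal A)$. Now apply (F2).

*Proof of (c).* Let $G=[\tilde\kappa]$. Let $\vartheta=m^{-c}$ bound all the errors so far, with $c$ so small that $8/\sqrt\vartheta\le B$. The deficits $y_v=P(v)-(1-\sqrt\vartheta)G(v)$ lie in $(0,2\pi_v]$. On each side they sum to the same number $y=\sqrt\vartheta+O(\vartheta)$. Define

$$Q^M_{ui}=(1-\sqrt\vartheta)G_{ui}+y_uy_i/y.$$

This matrix has the marginals of $P$, and its entries are at most $2B\pi_u\pi_i$.

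The differences $P(v)-G(v)$ are at least $-2\vartheta\pi_v$ and sum to $O(\vartheta)$. So their absolute values also sum to $O(\vartheta)$, which gives $\sum_vy_v^2/\pi_v=O(\vartheta)$. The added matrix therefore has $\pi$-norm $O(\sqrt\vartheta)$, and regularity is preserved. By convexity,

$$\mathrm{Ent}(Q^M)\le(1-\sqrt\vartheta)\,\mathrm{Ent}(G)+y\log(B/\sqrt\vartheta)\le J(M)+\epsilon.\qquad\square$$

**Part 2: lower bounds on the loss.** Both choices of $\psi$ satisfy

$$\psi(s)\ge qs-q\log q+q-q^2\qquad(0<q<1).$$

Apply this with $q=nTQ^M_{ui}$. Define the gain $\mathcal G=\sum_iP(i)(1-\log(Tw_i))-\mathcal L$. The biases cancel because $Q^M$ and $P$ have equal marginals, so

$$\mathcal G\le J(M)+\langle P-Q^M,f\cdot g\rangle-\tfrac\lambda2(1-\epsilon)\big(\|f\|_\pi^2+\|g\|_\pi^2\big)+\epsilon.$$

Put $W=UV^\top$. Regularity and $\lambda\ge3\rho_1^2$ give, for all parameters and all $M\in\mathcal M$,

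$$\begin{aligned}\mathcal G\le{}&J(M)+\langle R-M,W\rangle-\tfrac\lambda2\big(|U|^2+|V|^2\big)\\&-\tfrac\lambda6\big(\|f^\perp\|_\pi^2+\|g^\perp\|_\pi^2\big)+\epsilon\big(1+\|f\|_\pi^2+\|g\|_\pi^2\big).\end{aligned}\tag{3}$$

At the reference point, Lemma 1 gives

$$\mathcal G(\theta^0)=I_d+\sum_{k\le d}A_k(\rho_k-s_k)-\lambda\,\mathrm{tr}A+O(\epsilon)=I_d+O(\epsilon).$$

A minimizer exists. The data term is nonnegative, so the embeddings are bounded on each sublevel set. There, replacing $Y$ by $nTQ^S$ changes the data term by a bounded amount and makes it coercive in $F$. Fix a minimizer $\theta$. It satisfies $\mathcal G\ge I_d-\epsilon$.

**Part 3: the embeddings are close on average.** We choose $M$ in (3) to depend on $\theta$. Take a singular value decomposition $W=\sum_{k\le d}\omega_kp_kq_k^\top$, ordered so that $c_k=p_k^\top Rq_k$ is nonincreasing. For $\mu\in\{0,\lambda\}$, put

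$$M_\mu=\sum_{k\le d}(c_k-\mu)_+\,p_kq_k^\top.$$

Then

$$\langle R-M_\mu,W\rangle\le\mu\sum_k\omega_k\le\tfrac\mu2\big(|U|^2+|V|^2\big).\tag{4}$$

The function $\chi(c)=-\frac12\log(1-(c-\mu)_+^2)$ is convex and nondecreasing, with $\chi''\ge1$ above $\mu$. Ky Fan's inequality gives $\sum_{k\le j}c_k\le\sum_{k\le j}\rho_k$. Summation by parts then gives $\sum_k\chi'(c_k)(\rho_k-c_k)\ge0$. Therefore

$$J(M_\mu)=\sum_{k\le d}\chi(c_k)\le\sum_{k\le d}\chi(\rho_k)-\tfrac12\sum_{k\le d}\big(\rho_k-\max(c_k,\mu)\big)^2.\tag{5}$$

In particular $M_\mu\in\mathcal M$.

Using $M_0$ in (3) shows that $\|f\|_\pi,\|g\|_\pi\le L$. The last term of (3) is thus $\epsilon$. Using $M_\lambda$, for which $\sum_k\chi(\rho_k)=I_d$, we get from (3)–(5) and $\rho_d-\lambda\ge1/L$ that

$$\|f^\perp\|_\pi,\ \|g^\perp\|_\pi\le\epsilon,\qquad|c_k-\rho_k|\le\epsilon.$$

Let $E=\sum_kp_kq_k^\top$, and let $\Pi$ project onto the first $d$ coordinates. Since $|E_{jj}|\le1$ and $\sum_j|E_{jj}|\le d$,

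$$\epsilon\ge\sum_{k\le d}\rho_k-\langle R,E\rangle\ge\sum_{j\le d}(\rho_j-\rho_{d+1})(1-E_{jj}).$$

The gap condition gives $|E-\Pi|^2=2\sum_{j\le d}(1-E_{jj})\le\epsilon$. Because $p_k=Eq_k$ and $q_k=E^\top p_k$, the vectors $p_k,q_k,\Pi p_k,\Pi q_k$ agree up to $\epsilon$. Hence $p_k^\top Sq_k=s_k+O(\epsilon)$. Expanding the square gives $|M_\lambda-S|\le\epsilon$.

Put $\Gamma=\frac\lambda2(|U|^2+|V|^2)-\langle R-S,W\rangle$. By (4), $\Gamma\ge-\epsilon$. By (3),

$$\langle M-S,W\rangle+\Gamma\le J(M)-J(S)+\epsilon\qquad(M\in\mathcal M).$$

Taking $M=S$ gives $\Gamma\le\epsilon$. Next take $M=S+\sqrt\epsilon N$ with $|N|=1$, which lies in $\mathcal M$. Since $\nabla J(S)=A$ and the Hessian of $J$ is bounded there, we get $|W-A|\le\epsilon$.

It follows that $\langle R-S,W\rangle=\lambda\langle U,V\rangle+O(\epsilon)$. So $\Gamma\le\epsilon$ gives $|U-V|\le\epsilon$, and $UU^\top=A+O(\epsilon)$. The last $D-d$ rows of $U$ are then $O(\epsilon)$. By polar decomposition, its top block is within $\epsilon$ of $A^{1/2}$ times an orthogonal matrix. After a common rotation of all embeddings,

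$$\|f-f^0\|_\pi+\|g-g^0\|_\pi\le\epsilon.\tag{6}$$

**Part 4: the biases are close on average.** Let $H(s)=s^2/2$ for $|s|\le1$ and $H(s)=|s|-1/2$ otherwise. Put $\varphi(s)=\mathrm{sign}(s)\sqrt{H(s)}$. We have $H(s+s')\le2H(s)+2H(s')$. Since $\varphi$ is odd, increasing and concave on $[0,\infty)$, we also have $(\varphi(s)+\varphi(s'))^2\le4H(s+s')$.

**Lemma 2.** *Suppose $\max_v|\bar\theta_v-\theta^0_v|\le\epsilon$, and put $\bar Q=\psi'(\bar F)/(nT)$. Then $\bar Q\le2Q^0$, and for every increment $\Delta$,*

$$\begin{aligned}\mathcal L(\bar\theta+\Delta)-\mathcal L(\bar\theta)\ge{}&\langle\nabla\mathcal L(\bar\theta),\Delta\rangle+\langle\bar Q-P,\Delta f\cdot\Delta g\rangle\\&+\frac1L\Big(\|\Delta f\|_\pi^2+\|\Delta g\|_\pi^2+\sum_{u,i}Q^0_{ui}\big(\varphi(\Delta a_u)+\varphi(\Delta b_i)\big)^2\Big).\end{aligned}$$

*Proof.* We have $|\bar F-F^0|\le\epsilon$ and $e^{F^0}\le\epsilon$ entrywise, and $\psi''(s)\ge e^s/4$ for $s\le0$. After the first two terms, the exact remainder is therefore at least

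$$\tfrac\lambda3\big(\|\Delta f\|_\pi^2+\|\Delta g\|_\pi^2\big)+c\sum Q^0_{ui}H(\Delta F_{ui}).$$

Here $\Delta F_{ui}=\Delta a_u+\Delta b_i+\Delta f_u\cdot\bar g_i+\bar f_u\cdot\Delta g_i+\Delta f_u\cdot\Delta g_i$. Using $H(s)\le\min(s^2,|s|)$,

$$H(\Delta a_u+\Delta b_i)\le2H(\Delta F_{ui})+L\big(|\Delta f_u|^2+|\Delta g_i|^2\big).$$

Sum this against $Q^0$, whose marginals are at most $2\pi$. $\square$

Since $S-R+\lambda\,\mathrm{Id}$ vanishes on the first $d$ coordinates, Lemma 1(b) gives

$$|\nabla_v\mathcal L(\theta^0)|\le\epsilon\pi_v\quad\text{for every vertex }v.\tag{7}$$

Let $\Delta=\theta-\theta^0$ and $e_v=|\Delta_v|$. Add a constant to $a$ and subtract it from $b$ so that $\sum_u\pi_u\varphi(\Delta a_u)=0$. Regularity gives $\|Q^0-[1]\|_\pi=o(1)$. The last sum in Lemma 2 is therefore at least $\frac12(\|\varphi(\Delta a)\|_\pi^2+\|\varphi(\Delta b)\|_\pi^2)$.

Apply Lemma 2 with $\bar\theta=\theta^0$. Its left side is nonpositive, and its second term is $O(\epsilon)$ by (6). Using (7) and $e_v\le H(e_v)+\frac12$, we obtain

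$$\sum_v\pi_vH(e_v)\le\epsilon.\tag{8}$$

**Part 5: every vertex is close.** Choose $c>0$ so that the errors in (7), (8) and Lemma 1(b) are at most $m^{-4c}$. Fix an integer $j_*$ with $m^{-j_*c/2}<\min_v\pi_v$. For $0\le j\le j_*$, define

$$t_j=m^{-c+jc/(2j_*)},\qquad\mathcal B_j=\{v:e_v>t_j\}.$$

By (8), $\pi(\mathcal B_0)\le2m^{-2c}$. By Lemma 1(b), the restrictions of $P$ and $Q^0$ to the users in $\mathcal B_0$ have $\pi$-norm at most $m^{-c/2}$.

For $j\ge1$, let $\bar\theta$ equal $\theta^0$ on $\mathcal B_j$ and $\theta$ elsewhere. Apply Lemma 2 to the increment $\theta-\bar\theta$, which is supported on $\mathcal B_j$. The restriction bound absorbs both cross terms, namely $\Delta f\cdot\Delta g$ and $\varphi(\Delta a)\varphi(\Delta b)$. Since $\mathcal L(\theta)\le\mathcal L(\bar\theta)$,

$$\sum_{v\in\mathcal B_j}\pi_vH(e_v)\le L\sum_{v\in\mathcal B_j}|\nabla_v\mathcal L(\bar\theta)|\,e_v.\tag{9}$$

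For $v\in\mathcal B_j$, let $N_v=\pi_v^{-1}\sum_{v'\in\mathcal B_{j-1}}(P+Q^0)_{vv'}$, where $v'$ ranges over the opposite side. Then $N_v\le3$, and the restriction bound gives

$$\sum_{v\in\mathcal B_j}\pi_vN_v^2\le4m^{-c}\pi(\mathcal B_{j-1}).$$

The difference $\bar\theta-\theta^0$ is zero at $v$, at most $t_j$ on $\mathcal B_{j-1}$, and at most $t_{j-1}$ elsewhere. Comparing with (7),

$$|\nabla_v\mathcal L(\bar\theta)|\le L\pi_v(t_{j-1}+t_jN_v).$$

Insert this in (9) and use $ye\le\frac12H(e)+y^2$ for $0\le y\le\frac12$. This yields

$$t_j^2\,\pi(\mathcal B_j)\le L\big(t_{j-1}^2\,\pi(\mathcal B_j)+t_j^2\,m^{-c}\pi(\mathcal B_{j-1})\big).$$

The ratio $t_{j-1}/t_j$ is a fixed negative power of $m$, so $\pi(\mathcal B_j)\le m^{-c/2}\pi(\mathcal B_{j-1})$. Hence $\mathcal B_{j_*}$ is empty. We conclude that

$$\max_v|\theta_v-\theta_v^0|\le m^{-c/2},\tag{10}$$

which proves the entrywise bound.

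**Part 6: the spectrum.** Write $\mathrm{av}$ for the unweighted average over items.

**Lemma 3.** *Suppose $F_{ui}=a'_u+\mu_i+x_u\cdot\mathbf v_i+O(\epsilon)$, with $|\mu_i|,|\mathbf v_i|\le L$. Suppose that $\mathrm{av}\,\mu_i$, $\mathrm{av}\,\mathbf v_i$ and $\mathrm{av}\,\mu_i\mathbf v_i$ are $O(\epsilon)$, that $\|\mathrm{av}\,\mathbf v_i\mathbf v_i^\top\|=O(\rho_1^2)$, and that $r=(\mathrm{av}\,\mu_i^2)^{1/2}\ge c/\log m$. Then*

$$\frac{\sigma_1}{\sqrt{nm}}=r+O(\epsilon),\qquad\sigma_2=o(\sigma_1),\qquad\frac1{nm}\sum_{k\ge2}\sigma_k^2=\mathrm{av}|\mathbf v_i|^2+O(\epsilon).$$

*Also $|\mathbf p_1-\mathbf 1/\sqrt n|\le\epsilon$ for a suitable sign, and $(\sigma_1\mathbf p_1\mathbf q_1^\top)_{ui}=\mu_i+O(\epsilon)$.*

*Proof.* Center $\mu_i$, $x_u$ and $\mathbf v_i$, and remove from each coordinate of $\mathbf v$ its projection on $\mu$. The resulting matrix $(\mu_i+x_u\cdot\mathbf v_i)$ is entrywise within $\epsilon$ of $Z$. Its two summands have orthogonal row spaces and orthogonal column spaces. Divided by $\sqrt{nm}$, their norms are $r+O(\epsilon)$ and $O(\rho_1)=o(r)$. The Weyl and Wedin perturbation bounds give the singular values and the leading vectors. The entrywise claim follows from $\sigma_1\mathbf p_1\mathbf q_1^\top=(Z\mathbf q_1)(\mathbf p_1^\top Z)/\sigma_1$ and $|Z_{ui}|\le L$. $\square$

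Apply the lemma with $\mu_i=b_i^0-\mathrm{av}\,b^0$ and $\mathbf v_i=Az_i$. The average of $\mu_i\mathbf v_i$ is $O(\epsilon)$ because $b_i^0$ is even in $z_i$ and $\mathbf v_i$ is odd. Put $\ell_i=\alpha\log(m/i)$. By (F3),

$$b_i^0=b_*+\ell_i+o(1)\tag{11}$$

uniformly in $i$, for a deterministic $b_*$. The error in (11) has expected square $O(\rho_1^2\log m)=o(1/\log m)$. The variance of $\ell_i$ over the items is $\alpha^2+O(\epsilon)$. Hence

$$r=\alpha+o\big((\log m)^{-1/2}\big),\qquad\mathrm{av}|\mathbf v_i|^2=\mathrm{tr}A^2+O(\epsilon)=2I_d+o(1).\tag{12}$$

This completes the proof of Theorem 1. $\square$

### A.2 Proofs of Theorem 2 and Corollary 1

**Part 1: from expected counts to lists.** Write $\bar\Phi=1-\Phi$.

**Lemma 4.** *Suppose that, up to user constants and uniform $o(1)$ errors, the scores are $\mu_i+x_u^\top C_iz_i$. Here $\mu_i$ and the diagonal matrices $C_i$ are deterministic, with $A/2\preceq C_i\preceq2A$. Let $V_i=\mathrm{tr}\,C_i^2+o(1)$ uniformly in $i$.*

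*Let $\Psi$ be nondecreasing on $\{0,\dots,m\}$, with $\Psi(0)=0$, $\Psi(m)\to1$, and largest jump tending to zero. Suppose there are thresholds $\Theta=\Theta_m$ and a constant $b>0$ such that, for each fixed real $\xi$,*

$$\max_j\Big|\frac1K\sum_{i\le j}\bar\Phi\Big(\frac{\Theta+\xi-\mu_i}{\sqrt{V_i}}\Big)-e^{-b\xi}\Psi(j)\Big|\to0.\tag{13}$$

*Then $\max_j|\eta(j)-\Psi(j)|\to0$ in probability.*

*Proof.* Let $G_{ui}=x_u^\top C_iz_i/|C_ix_u|$. For each user these are independent standard normals, and all of them are $O(\sqrt{\log m})$. By (F3), $|C_ix_u|^2=V_i+o(1)$, and $V_i\asymp\log m$. So the scores are $\mu_i+\sqrt{V_i}\,G_{ui}+o(1)$.

Fix a sequence $j=j_m$. Passing to subsequences, assume that $\Psi(j)\to g$ and that $K$ either diverges or is constant. Consider one user, first without the errors.

If $K\to\infty$, Chebyshev's inequality shows that $K(e^{-b\xi}+o(1))$ scores exceed $\Theta+\xi$. Of these, a fraction $g+o(1)$ have $i\le j$. Letting $\xi$ approach zero from both sides shows that the user's share tends to $g$. It also shows that $o(1)$ errors change only $o(K)$ slots.

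If $K$ is constant, each probability in (13) tends to zero uniformly. The scores minus $\Theta$, for $i\le j$ and for $i>j$, converge to independent Poisson processes. Their intensities are $g$ and $1-g$ times $be^{-b\xi}d\xi$. The expected share of the first class among the top $K$ thus tends to $g$. The limit has no ties, so $o(1)$ errors change the list with vanishing probability.

For two users, conditionally on their tastes, write $G_{u'i}=c_iG_{ui}+\sqrt{1-c_i^2}\,G_i'$ with $G'$ standard and independent of $G_u$. By (F3), $\max_i|c_i|=o(1/\log m)$. Replacing $G_{u'}$ by $G'$ changes the scores by $o(1)$, so the two users' shares have vanishing covariance. Averaging over users gives $\eta(j)\to g$ in probability. Monotonicity in $j$ makes the convergence uniform. $\square$

By Lemma 3 and (11), $Z^{(t)}$ has the required form with $\mu_i=t\ell_i$, $C_i=A$ and $V_i=s^2:=2I_d$. Put $\nu_0=s^2/(t\alpha)^2$. By (12), $\nu=\nu_0+o(\sqrt{\nu_0})$. This proves the limit $\tau=t\alpha\gamma$, and it allows us to replace $\nu$ by $\nu_0$ in (a).

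**Part 2: the case $\tau>1$.** Take $\Theta=t\alpha(\log(m/K)+\nu_0/2)$ and write $\xi=t\alpha\xi'$. The $i$-th term of (13) is

$$\bar\Phi\Big(\frac{\nu_0/2+\xi'+\log(i/K)}{\sqrt{\nu_0}}\Big).$$

It decreases in $i$, so the sum lies between its integrals over $[1,j]$ and $[0,j]$. Substitute $\log(i/K)=\nu_0/2-\xi'+y\sqrt{\nu_0}$, and let $y_j$ be the value of $y$ at $i=j$. The integral over $[0,j]$ becomes

$$Ke^{-\xi'}\int_{-\infty}^{y_j}\sqrt{\nu_0}\;e^{\nu_0/2+y\sqrt{\nu_0}}\;\bar\Phi(\sqrt{\nu_0}+y)\,dy.$$

Integration by parts shows that this integrand has total integral one. By Mills' ratio it converges pointwise to the standard normal density. By Scheffé's lemma it converges in $L^1$.

We have $y_1\to-\infty$. We also have $y_m\to\infty$, because $\log(m/K)\sim\tau^2\nu_0/2$ and $\tau>1$. So (13) holds with $\Psi(j)=\Phi((\log(j/K)-\nu_0/2)/\sqrt{\nu_0})$, which proves (a).

**Part 3: the case $\tau<1$.** Define $\zeta$ by $\bar\Phi(\zeta)=(1-\tau)K/m$, and take $\Theta=s\zeta$. Then $\zeta/s\to\gamma$. By log-concavity of $\bar\Phi$ and Mills' ratio, there is a sequence $\gamma_m\to\gamma$ such that

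$$\bar\Phi(\zeta-y/s)\big/\bar\Phi(\zeta)\le e^{\gamma_my}\quad\text{for all real }y,\tag{14}$$

and this ratio tends to $e^{\gamma y}$ uniformly for bounded $y$.

Take $y=t\ell_i-\xi$. When $i/m\to x>0$, the $i$-th term of (13), multiplied by $m/K$, tends to $(1-\tau)e^{-\gamma\xi}x^{-\tau}$. By (14) it is always at most $C(i/m)^{-\tau'}$ for some $\tau'<1$. Dominated convergence gives (13) with $\Psi(j)=(j/m)^{1-\tau}$, which proves (b). $\square$

**Part 4: the corollary.** Theorem 2 with $t=1$ gives $\hat t\to1/\gamma$. Up to constants, the scores are $\hat t\ell_i+x_u^\top Az_i+o(1)$. With the error terms held fixed, $\eta(j)$ is nondecreasing in the coefficient of $\ell_i$. Apply Part 3 with fixed coefficients slightly above and below $1/\gamma$, and let them approach $1/\gamma$. The corresponding values of $\tau$ approach $\alpha$. $\square$

### A.3 Proof of Theorem 3

We first solve a problem with a simpler penalty, then show that the spectral penalty reduces to it, and finally compute the exposure. By (10), we may assume that the fixed user parameters are uniformly within $\epsilon$ of $\theta^0$. All the objectives below are convex in the item parameters, and they have minimizers by the argument in Part 2 of A.1.

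**Part 1: a penalty on mean scores.** Let $\omega\in\mathbb R^n$ satisfy $|\omega-\mathbf 1|^2/n\le\epsilon$. Put $\bar F_i=\frac1n\sum_u\omega_u(b_i+f_u\cdot g_i)$ and

$$\mathrm{Pen}_\omega=\frac{|\omega^\top Z|^2}{n^2m}=\min_y\ \mathrm{av}\,(\bar F_i-b_*-y)^2.$$

We minimize $\mathcal L+\beta\,\mathrm{Pen}_\omega$. For fixed $y$, the items decouple. Let $y_*=\alpha/(1-\alpha)$, and for now assume $|y-y_*|\le1$.

Write $\mathbf v=A^{1/2}g_i$ and $k_i=mw_i/(2\beta)$, so that $k_i\asymp e^{\ell_i}$. We work in the first $d$ coordinates. The population version of item $i$'s objective, divided by $w_i$, is

$$\frac{e^{\,b+\frac12\mathbf v^\top(\mathrm{Id}-S^2)\mathbf v-I_d}}{Tw_i}-b-\mathbf v^\top Rz_i+\frac\lambda2\mathbf v^\top A^{-1}\mathbf v+\frac{(b-b_*-y)^2}{2k_i}.\tag{15}$$

Denote its first term by $1-\varsigma$. The stationarity equations are

$$\mathbf v=A(\varsigma)z_i,\qquad b=b_*+y+k_i\varsigma=b_i^0+\log(1-\varsigma)-h_i(\varsigma),$$

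where

$$A(\varsigma)=A(\mathrm{Id}-\varsigma SR^{-1})^{-1},\qquad h_i(\varsigma)=\frac12\sum_{k\le d}A_ks_kz_{ik}^2\big[(1-\varsigma s_k/\rho_k)^{-2}-1\big].$$

The function $k_i\varsigma+h_i(\varsigma)-\log(1-\varsigma)$ increases from $-\infty$ to $\infty$ on $\varsigma<1$. So there is a unique solution $\varsigma_i$.

Let $I'=\sum_{k\le d}A_ks_k^2/\rho_k$. Hölder's inequality gives $\sum s_k^2\le(\sum s_k^3/\rho_k)^{2/3}(\sum\rho_k^2)^{1/3}$, so $I'\asymp\log m$. By (F3), $h_i(\varsigma)=\varsigma(I'+o(1))+O(\varsigma^2\log m)$ for $|\varsigma|\le\frac12$. Together with (11), this gives

$$\varsigma_i=\frac{\ell_i-y+o(1)}{I'+k_i}=O\Big(\frac{\log\log m}{\log m}\Big)\tag{16}$$

uniformly in $i$.

Next we pass from (15) to the sample. Given $z_i$, the derivative $\partial_\varsigma\,x_u^\top A(\varsigma)z_i$ is Gaussian with variance $O(\log m)$. A union bound over $u$, $i$ and a polynomially fine grid gives

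$$\max_{u,i}\ \sup_{|\varsigma|\le1/2}\big|\partial_\varsigma\,x_u^\top A(\varsigma)z_i\big|=O(\log m).\tag{17}$$

The logits at the solution of (15) thus differ from $F^0$ by $O(\log\log m)$. For a fresh user, the same bound fails with probability at most $m^{-C}$, for any fixed $C$. The predicted kernel can therefore be truncated at $LB$ with error $\epsilon$, as in Lemma 1(b).

Apply (F2) over the users, with a grid in $\varsigma$, and use Lemma 1(b) for the data term. It follows that the sample objective, divided by $w_i$, has gradient $O(\epsilon)$ at that solution. The errors in the user parameters and in $\omega$ add only $\epsilon$.

Within distance $1/L$ of the solution, the Hessian form in $(b_i,g_i)$ is at least

$$\frac1L\sum_u\pi_u\kappa_S(x_u,z_i)(\Delta b+f_u\cdot\Delta g)^2+\frac\lambda2|\Delta g|^2.$$

Since $|f_u|\le L$, this is at least $(\Delta b^2+|\Delta g|^2)/L$. By convexity, the sample minimizer is within $\epsilon$ of the solution of (15), uniformly in $i$, $y$ and $\omega$.

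The objective minimized over the items is convex in $y$. Its derivative is

$$-2\beta\,\mathrm{av}(k_i\varsigma_i)+O(\epsilon)=-\sum_iw_i\varsigma_i+O(\epsilon)=\frac{y-y_*+o(1)}{I'}.$$

The last step uses (16), dominated convergence, and $\sum_iw_i\ell_i\to y_*$. So the optimal $y$ is $y_*+o(1)$, and there $\mathrm{av}(k_i\varsigma_i)=O(\epsilon)$.

Now apply Lemma 3 with $\mu_i=k_i\varsigma_i$ and $\mathbf v_i=A(\varsigma_i)z_i$. For fixed $y$, $\varsigma_i$ depends only on the squares of the coordinates of $z_i$. Symmetry and (F2), with a grid in $y$, give the required bounds on the averages. By (16), $r\ge c/\log m$, and dominated convergence gives $r\to0$. Finally, $\mathrm{av}|\mathbf v_i|^2=(2+o(1))I_d$. The spectral claims of Theorem 3 therefore hold for each penalty $\mathrm{Pen}_\omega$.

**Part 2: the spectral penalty.** Let $\tilde\theta$ minimize $\mathcal L+\beta\,\mathrm{Pen}_{\mathbf 1}$, and let $\hat\theta$ minimize the objective in the theorem. We always have $\sigma_1^2/(nm)\ge\mathrm{Pen}_{\mathbf 1}$. By Lemma 3, the two differ by at most $\epsilon$ at $\tilde\theta$. So $\hat\theta$ is $\epsilon$-optimal for the first problem.

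That objective is a convex function plus quadratic terms in the $g_i$ and in the column means of $Z$. Hence both agree at $\hat\theta$ and $\tilde\theta$ up to $\epsilon$ in mean square. This gives $|\hat Z-\tilde Z|^2\le\epsilon nm$.

By Lemma 3 and Wedin's bound, $\hat Z$ has a simple leading singular value, and $\omega=\sqrt n\,\hat{\mathbf p}_1$ is admissible in Part 1. For this $\omega$ we have $\mathrm{Pen}_\omega\le\sigma_1^2/(nm)$ everywhere, with equality at $\hat\theta$. Both sides are differentiable there, so their gradients agree. By convexity, $\hat\theta$ minimizes $\mathcal L+\beta\,\mathrm{Pen}_\omega$, and Part 1 describes it.

**Part 3: exposure.** Put

$$\bar\varsigma_i=\frac{\ell_i-y_*}{I'+k_i},\qquad\bar h_i=I'\bar\varsigma_i .$$

By (16), $\varsigma_i-\bar\varsigma_i=o(1/\log m)$. By (17), the scores therefore have the form in Lemma 4, with

$$\mu_i=\ell_i-\bar h_i,\qquad C_i=A(\bar\varsigma_i),\qquad V_i=s^2+2\bar h_i .$$

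Take $\Theta=s\zeta$, where $\bar\Phi(\zeta)$ is a constant multiple of $K/m$. Since $\bar h_i=O(\log\log m)$ and $\zeta/s\to\gamma$,

$$\frac{\Theta+\xi-\mu_i}{\sqrt{V_i}}=\zeta-\frac{\ell_i+(\gamma-1)\bar h_i-\xi+o(1+\ell_i)}{s}$$

uniformly in $i$. We always have $\bar h_i\le\ell_i$, and $\bar h_i=\ell_i-y_*+o(1)$ when $i/m$ is bounded below.

By (14), when $i/m\to x>0$, the $i$-th term of (13), multiplied by $m/K$, tends to

$$C\,e^{-\gamma\xi}\,x^{-\alpha\gamma^2}.$$

The choice of $\zeta$ lets us set $C$ to any positive constant. Since $\gamma>1$, the same quantity is $O\big((i/m)^{-\alpha\gamma^2-o(1)}\big)$ for all $i$.

If $\alpha\gamma^2<1$, take $C=1-\alpha\gamma^2$. Dominated convergence and Lemma 4 give $\eta(\lfloor xm\rfloor)\to x^{1-\alpha\gamma^2}$.

If $\alpha\gamma^2\ge1$, exclude the first $x_0m$ items from the ranking, where $0<x_0<x$. Lemma 4 applies to the remaining items. The share of ranks above $xm$ tends to

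$$\int_x^1y^{-\alpha\gamma^2}dy\Big/\int_{x_0}^1y^{-\alpha\gamma^2}dy .$$

Restoring the excluded items can only lower this share, and the ratio tends to zero as $x_0\to0$. Hence $\eta(\lfloor xm\rfloor)\to1$. $\square$
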